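# Accelerated Decentralized Gradient Descent with Migrating Data for Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized optimization usually assumes that every node keeps its data. We ask how much communication is needed when the data migrate, so that the local objectives change arbitrarily between rounds while their average stays fixed. The answer depends on how many gradients a node can evaluate before its data move. Let $\kappa$ be the condition number and $1-\beta$ the spectral gap. With one gradient, the high-accuracy complexity is $\Theta(D\sqrt\kappa\log\frac1\epsilon)$ on every graph of diameter $D$, and $\Theta(\sqrt{\kappa/(1-\beta)}\log^2\frac1\epsilon)$ in the worst case over networks with a given gap. The lower bounds cover all randomized algorithms and show that the extra logarithm of multi-gossip methods is unavoidable in this model. For two gradients we propose *Roulette-Gossip Accelerated DGD* (RG-ADGD), which combines a random gossip depth with a dyadic hierarchy of gradient differences. It needs

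$$O\left(\sqrt{\frac{\kappa}{1-\beta}}\,\log\frac1\epsilon\right)$$

rounds, matching the optimal rate for data that never move.

## 1 Introduction

In decentralized optimization, $n$ nodes minimize the average $f$ of their local objectives by exchanging messages along the edges of a graph. The pooled data determine $f$, and the assignment of data to nodes determines the local objectives. We call this assignment the *placement*. It need not be permanent: users move between edge servers, and load balancers reassign records.

For a permanent placement and exact gradients, the communication cost is well understood. With condition number $\kappa=L/\mu$ and spectral gap $1-\beta$, the optimal number of rounds has order $\sqrt{\kappa/(1-\beta)}\log(1/\epsilon)$ [2, 3, 4]. The methods attaining it maintain dual or tracking variables that learn the local gradients at the optimum. These gradients depend on the placement.

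The MG-ADSGD method of Sun and Yuan [1] has no such variable. It gossips its iterates deeply enough to push the heterogeneity bias below the sampling noise. Its depth therefore contains a term $\log(1/\sigma^2)/\sqrt{1-\beta}$, which diverges as the noise variance $\sigma^2$ vanishes. With exact gradients the bias must be pushed below $\epsilon$ instead, giving the $\log^2(1/\epsilon)$ complexity familiar from [6, 7].

In return, such a method never uses the fact that a node holds the same function in two different iterations. This suggests a question that, to our knowledge, has not been studied: *what is the optimal communication complexity when the placement changes in every round, and is the extra logarithm its price?*

**Table 1.** Rounds with exact gradients at high accuracy. Here $R=\lceil(1-\beta)^{-1/2}\rceil$, $D$ is the diameter, and $\ell$ is the logarithm of the inverse relative accuracy.

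| Result | Placement | Rounds |
|---|---|---|
| Optimal methods [2, 3, 4] | fixed | $O(R\sqrt\kappa\,\ell)$ |
| Multi-gossip methods [6, 7] | fixed | $O(R\sqrt\kappa\,\ell^2)$ |
| One gradient per round, every graph (Theorems 5.1, 5.2) | changing | $\Theta(D\sqrt\kappa\,\ell)$ |
| One gradient per round, worst network (Corollary 5.3) | changing | $\Theta(R\sqrt\kappa\,\ell^2)$ |
| **RG-ADGD**, two gradients per round (Theorem 5.4) | changing | $O(R\sqrt\kappa\,\ell)$ |

We show that the logarithm is necessary with one gradient per placement and disappears with two. The last row of Table 1 uses $O(\log(\kappa\ell))$ vectors per message. With one vector per message, the bound is $O(R\,\ell\,(\sqrt\kappa+\log\ell))$.

**Contributions.**

- We determine the one-gradient complexity on every connected graph at high accuracy. The lower bound makes no span assumption and allows arbitrary messages.
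- We construct an unbiased estimator of the global gradient that tolerates arbitrary migration. It attains the optimal fixed-placement rate, improving on multi-gossip by a factor $\ell+\log\kappa$.
- We give graphs on which the second gradient saves a factor $\sqrt\kappa$.

**Notation.** For $V\in\mathbb R^{n\times d}$ with rows $v_i$, let $\bar v$ be the row average and put $\|V\|^2=\frac1n\sum_i\|v_i\|^2$. A vector is identified with the matrix whose rows all equal it. We write $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$, so $\Pi V=V-\bar v$. All implied constants are absolute.

## 2 Related Work

**Accelerated decentralized methods.** Scaman et al. [2] established the fixed-placement lower bound and a matching dual method. Primal methods followed [3, 4]. Acceleration with repeated gossip and no correction variable goes back to [5, 6], with stochastic versions in [7, 8, 1]. Theorem 5.1 is a routine adaptation of that approach, included to match our lower bound. A diameter lower bound also appears in [2], but it controls only the condition number of $f$ and concentrates the curvature on distant nodes. In ours, all local objectives have the same curvature.

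**Changing problems.** Work on time-varying networks changes the edges and fixes the functions [9, 10]. In dynamic optimization the minimizer itself drifts. The closest observation there is that of Yuan, Xu and Ling [11]: gradient tracking is sensitive to drift of the optimal local gradients, whereas diffusion is sensitive to their size. Zero-sum perturbations, which drive our lower bound, have been used for privacy [12, 13].

**Techniques.** Our hard function builds on hidden-direction maxima and their smoothings [14, 15, 16]. The algorithm borrows anchored and nested gradient differences from variance reduction [17, 18]. As in [4], gradient increments are absorbed into a Bregman term. Debiasing by random truncation comes from [19, 20] and is used for optimization in [21]. An unbiased finite-mixing network oracle appears in [22] for quasar-convex problems. Our addition is a hierarchy of anchors whose variance can be absorbed by the accelerated method under every sequence of placements.

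## 3 Problem Setup

The network is a connected graph with $n\ge2$ nodes and diameter $D$. In round $t=0,1,\dots$, node $i$ holds $f_i^t:\mathbb R^d\to\mathbb R$. For a matrix $V$, let $\nabla F^t(V)$ have rows $\nabla f_i^t(v_i)$.

**Assumption 1 (Migration).** There is a function $f$ with $\frac1n\sum_i f_i^t=f$ for all $t$. The sequence of placements is unknown and is fixed before the algorithm runs.

For example, $f_i^t$ may be the expected loss under a local distribution that changes while the pooled distribution does not.

**Assumption 2 (Smoothness and strong convexity).** Every $f_i^t$ is $L$-smooth and $\mu$-strongly convex.

Let $x^\star$ minimize $f$, and put $f^\star=f(x^\star)$.

**Assumption 3 (Scale).** We have $\|x^\star\|\le r$ and $\|\nabla F^t(x^\star)\|\le Lr$ for all $t$.

If the heterogeneity measure $f^\star-\frac1n\sum_i\min f_i^t$ of [1] is always at most $\Delta$, one may take $r^2=\max\{\|x^\star\|^2,2\Delta/L\}$.

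**Assumption 4 (Communication matrix).** The matrix $W$ is symmetric, doubly stochastic and supported on the graph, with $\|W-\frac1n\mathbf 1\mathbf 1^\top\|_{\rm op}\le\beta\in(0,1)$.

In each round of a *$q$-query algorithm*, node $i$ evaluates $\nabla f_i^t$ at no more than $q$ points and then sends messages to its neighbors. The nodes know the network and the parameters, and they share a random seed. Gradients are exact unless stated otherwise. The outputs $x^{\rm out}_i$ have *accuracy $\epsilon$* if

$$\mathbb E\Big[\frac1n\sum_i f(x^{\rm out}_i)\Big]-f^\star\le\epsilon .$$

Throughout, $\ell=\ln(Lr^2/\epsilon)\ge2$.

## 4 RG-ADGD Algorithm

### 4.1 Fast Gossip Protocol

We use Chebyshev gossip, as in [2]. Let $R=\lceil(1-\beta)^{-1/2}\rceil$ and $\mathsf A=T_R(W/\beta)/T_R(1/\beta)$, where $T_R$ is the Chebyshev polynomial of degree $R$. Applying $\mathsf A$ takes $R$ rounds and preserves row averages. Since $T_R(1/\beta)\ge1+R^2(1/\beta-1)\ge2$,

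$$\|\mathsf A^bV-\bar v\|\le2^{-b}\|\Pi V\|,\qquad\|\mathsf A^bV\|\le\|V\|.\tag{4.1}$$

We call $b$ the *depth*.

### 4.2 Multi-Gossip Outer Loop

Like MG-ADSGD, the outer loop gossips two accelerated sequences. We use the standard Nesterov coefficients, with

$$\theta=\frac1{2\sqrt\kappa},\qquad K=\Big\lceil\frac{2(\ell+2)}{\theta}\Big\rceil .$$

> **Algorithm 1: outer loop with depth $b$.** Set $X_0=Z_0=0$. For $k=0,\dots,K-1$:
>
> 1. $Y_k=(X_k+\theta Z_k)/(1+\theta)$.
> 2. Compute a gradient estimate $G_k\in\mathbb R^{n\times d}$.
> 3. $X_{k+1}=\mathsf A^b\big(Y_k-\frac1LG_k\big)$.
> 4. $Z_{k+1}=\mathsf A^b\big((1-\theta)Z_k+\theta Y_k-\frac\theta\mu G_k\big)$.
>
> Each node outputs its row of $X_K$.

The plain multi-gossip method takes $G_k=\nabla F^t(Y_k)$, or a mini-batch version, and a large depth.

### 4.3 Roulette-Gossip Accelerated DGD (RG-ADGD)

Two gradients taken at nearby points *under the same placement* have a small difference, which is cheap to average. We therefore estimate the current gradient relative to an earlier iterate, called an *anchor*. For each level $j\ge0$, define the anchor index and depth

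$$a_j(k)=2^{j+1}\big(\lfloor k/2^{j+1}\rfloor-1\big),\qquad b_j=10+3j+\lceil2^{j+2}\theta\rceil .$$

Then

$$k-2^{j+2}<a_j(k)\le k-2^{j+1}.\tag{4.2}$$

> **Algorithm 2: $\mathrm{Level}(j,k)$.** Let $a=a_j(k)$.
>
> 1. Compute $P=\mathsf A^{b_j}Y_k$ and $Q=\mathsf A^{b_j}Y_a$.
> 2. In a single round $t$, compute $U=\nabla F^t(P)-\nabla F^t(Q)$.
> 3. Return $S_{j+1,a}+\mathsf A^{b_j}U$.
>
> If $a<0$, omit $Q$, $\nabla F^t(Q)$ and $S_{j+1,a}$.

The stored estimates $S_{j,a}$ are produced by the same routine.

> **Algorithm 3: RG-ADGD.** Run Algorithm 1 with $b=3$, computing $G_k$ as follows.
>
> 1. For each $j\ge1$ with $2^j\mid k$ and $k+2^j<K$, store $S_{j,k}=\mathrm{Level}(j,k)$.
> 2. Draw a shared integer $J_k\ge0$, independently of the past, with $\Pr(J_k\ge j)=4^{-j}$.
> 3. For $j=0,\dots,J_k$, in this order, compute $G_{k,j}=\mathrm{Level}(j,k)$.
> 4. Set $G_k=G_{k,0}+\sum_{j=1}^{J_k}4^j(G_{k,j}-G_{k,j-1})$.

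By (4.2), every requested estimate has already been stored, and $S_{j,a}$ is not needed before iteration $a+2^j$.

The nodes query slightly different points, so each $G_{k,j}$ has an error that depends on the placement. The descent lemma below charges $\sqrt\kappa/2$ times as much for squared bias as for variance. Step 4 converts all the bias into variance, which allows a constant expected depth in step 3.

## 5 Convergence Analysis

We first treat one query per round. All proofs are in the appendix.

**Theorem 5.1 (Multi-gossip tolerates migration).** *Let Assumptions 1–4 hold. Allow unbiased gradient noise of variance at most $\sigma^2\le L^2r^2$, conditionally independent across nodes and rounds. A one-query algorithm with one vector per message attains accuracy $\epsilon$ in*

$$O\Big(\frac{\sigma^2}{\mu n\epsilon}+\sqrt\kappa\,\ell\,\min\{D,\ R(\ell+\log\kappa)\}\Big)$$

*rounds.*

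**Theorem 5.2 (One-query lower bound on every graph).** *There are constants $c,C>0$ with the following property. Fix any connected graph with $n\ge2$, and let $\kappa\ge300$ and $\ell\ge C\ln(n\kappa)$. In some dimension $d$, for every randomized one-query algorithm using at most $cD\sqrt\kappa\,\ell$ rounds, there is an instance satisfying Assumptions 1–3 on which*

$$\mathbb E f(\bar x^{\rm out})-f^\star\ge2\epsilon .$$

*In this instance, every $f_i^t-f$ is linear.*

By convexity, such an algorithm does not attain accuracy $\epsilon$.

**Corollary 5.3 (The squared logarithm is optimal).** *Let $\kappa\ge300$, $1-\beta\le1/400$ and $\ell\ge C'\ln\frac\kappa{1-\beta}$, for a sufficiently large constant $C'$. The one-query complexity, in the worst case over networks satisfying Assumption 4, is*

$$\Theta\Big(\sqrt{\frac{\kappa}{1-\beta}}\;\ell^2\Big).$$

A second query removes this obstruction.

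**Theorem 5.4 (Two-query complexity).** *Under Assumptions 1–4, RG-ADGD can be implemented as a two-query algorithm attaining accuracy $\epsilon$ within either of the following deterministic budgets:*

1. *$O(R\,\ell\,(\sqrt\kappa+\log\ell))$ rounds, with one vector per message;*
2. *$O(R\sqrt\kappa\,\ell)$ rounds, with $O(\log(\kappa\ell))$ vectors per message.*

*In both cases each node evaluates $O(\sqrt\kappa\,\ell)$ gradients in expectation.*

**Proposition 5.5 (A polynomial separation).** *For each $\kappa\ge300$ there is a tree with $n=O(\kappa^{3/2})$ nodes on which, for $\ell\ge C\ln(n\kappa)$, the one-query complexity is $\Theta(\kappa\ell)$ and the two-query complexity is $O(\sqrt\kappa\,\ell)$.*

**Remark 5.1 (Optimality with two queries).** For every spectral gap, Corollary 2 of [2] gives a network and a fixed placement on which linear-span methods need $\Omega(R\sqrt\kappa\log(1/\epsilon))$ rounds as $\epsilon\to0$. Theorem 5.4(2) matches this bound under arbitrary migration. Part (1) does so whenever $\log\ell=O(\sqrt\kappa)$.

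**Remark 5.2 (Speed of migration).** If the placement changes only before even rounds, two rounds with one query each simulate one round with two queries. The fixed-placement rate is therefore attainable when data move every second round. It is unattainable with one query when they move every round.

**Remark 5.3 (Small local movements suffice).** The hard instance has $f_i^t(x)=f(x)+\langle\xi_i^t,x\rangle$ with $\sum_i\xi_i^t=0$. To realize it with data, use the loss $f(x)+\langle\xi,x\rangle$ and give node $i$ mass $\frac1{2d}\pm\frac{\xi^t_{ij}}{2M}$ at $\pm M$ times the $j$-th basis vector. The pooled distribution is constant. For large $M$, every change during the run can be routed as a small flow on a spanning tree. Thus only an arbitrarily small fraction of the data moves in each round, and it moves one hop.

## 6 Conclusion

With one gradient per placement, multi-gossip acceleration is optimal in the worst case, including its second logarithm. With two exact gradients, RG-ADGD recovers the optimal rate for a fixed placement. We have not determined the two-query complexity with noisy gradients, or whether the $\log\ell$ term is necessary for single-vector messages.

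## A Appendix

Let $x_k,y_k,z_k,\hat g_k$ be the row averages of $X_k,Y_k,Z_k,G_k$. They follow Algorithm 1 with the gossip operators removed. Put $g_k=\nabla f(y_k)$ and $e_k=\hat g_k-g_k$, and let $\mathbb E_k$ condition on the history before iteration $k$. Define

$$\Phi_k=f(x_k)-f^\star+\frac\mu2\|z_k-x^\star\|^2,\qquad \mathcal D_k=f(x_k)-f(y_k)-\langle g_k,x_k-y_k\rangle,$$

$$s_k=\frac{\mathcal D_k}2+\frac{\|\hat g_k\|^2}{8L},\qquad c_k=\|\Pi X_k\|+\theta\|\Pi Z_k\|,\qquad\lambda=\frac1{1-\theta/2}.$$

We have $\theta\le\frac12$, $\theta^2/\mu=1/(4L)$ and $\lambda\le\min\{4/3,2^\theta\}$. Also $c_0=0$, $\Phi_0\le Lr^2$ and $\lambda^{-K}Lr^2\le\epsilon/7$. Strong convexity gives

$$\frac\mu2\|v-x^\star\|^2\le\Phi_k\quad\text{for every }v\text{ on the segment }[x_k,z_k].\tag{A.1}$$

Smoothness gives

$$\frac1n\sum_if(x_i^{\rm out})-f^\star\le\Phi_K+\frac L2c_K^2.\tag{A.2}$$

### A.1 The outer loop

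**Lemma A.1 (Descent lemma).** *For any square-integrable gradient estimate,*

$$\mathbb E_k[\Phi_{k+1}+s_k]\le\lambda^{-1}\Phi_k+\frac1L\mathbb E_k\|e_k\|^2+\frac\theta\mu\|\mathbb E_ke_k\|^2 .$$

*Proof.* Drop the index $k$ and put $w=(1-\theta)z+\theta y$. Smoothness and convexity of the squared norm give

$$f(x_{k+1})\le f(y)+\frac{\|e\|^2-\|g\|^2}{2L},$$

$$\frac\mu2\|z_{k+1}-x^\star\|^2\le(1-\theta)\frac\mu2\|z-x^\star\|^2+\theta\frac\mu2\|y-x^\star\|^2-\theta\langle\hat g,w-x^\star\rangle+\frac{\|\hat g\|^2}{8L}.$$

Since $\theta(w-x^\star)=\theta(y-x^\star)+(1-\theta)(y-x)$, strong convexity yields

$$-\theta\langle g,w-x^\star\rangle\le\theta\Big(f^\star-\frac\mu2\|y-x^\star\|^2\Big)+(1-\theta)\big(f(x)-\mathcal D\big)-f(y).$$

Add these inequalities and use $\|g\|^2\ge\frac12\|\hat g\|^2-\|e\|^2$ to obtain

$$\Phi_{k+1}+s\le(1-\theta)\Phi+\frac{\|e\|^2}L-\theta\langle e,w-x^\star\rangle .$$

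By (A.1), $|\langle\mathbb E_ke,w-x^\star\rangle|\le\Phi/2+\|\mathbb E_ke\|^2/\mu$. Taking $\mathbb E_k$ finishes the proof. ∎

**Lemma A.2 (Consensus lemma).** *We have $\|\Pi Y_k\|\le c_k$ and*

$$c_{k+1}^2\le7\cdot4^{-b}\big(c_k^2+\|\Pi G_k\|^2/L^2\big).$$

*Proof.* The first bound follows from the definition of $Y_k$. Applying (4.1) to both updates gives $c_{k+1}\le2^{-b}\big(\frac94c_k+\frac54\|\Pi G_k\|/L\big)$. Now use Cauchy–Schwarz. ∎

**Proof of Theorem 5.1.** Let $G_k$ average the stochastic gradients at $Y_k$ over $B_k$ consecutive rounds. Choose

$$B_k=\max\Big\{1,\Big\lceil\frac{64\theta\sigma^2}{\mu n\epsilon}\lambda^{-(K-1-k)/2}\Big\rceil\Big\},\qquad b=\lceil\log_4(8000\kappa^3e^\ell)\rceil .$$

For every placement, the row average of $\nabla F^t(Y_k)$ is within $Lc_k$ of $g_k$. The conditional variance of $\hat g_k$ is at most $\sigma^2/(nB_k)$. Since $1/L\le2\theta/\mu$, Lemma A.1 gives

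$$\mathbb E\Phi_{k+1}\le\lambda^{-1}\mathbb E\Phi_k+\frac{\sigma^2}{LnB_k}+3\theta\kappa L\,\mathbb Ec_k^2.\tag{A.3}$$

We show by induction that $\mathbb Ec_k^2\le\epsilon/(24\kappa L)$. Suppose this holds through index $k$. Then (A.3) and $\sum_{j\ge0}\lambda^{-j}=2/\theta$ give

$$\mathbb E\Phi_k\le(1+2/\theta)Lr^2+\epsilon/4\le6\kappa Lr^2.$$

By (A.1), $\mathbb E\|y_k-x^\star\|^2\le12\kappa^2r^2$. Hence

$$\mathbb E\|G_k\|^2\le\sigma^2+3L^2\,\mathbb E\big[c_k^2+\|y_k-x^\star\|^2+r^2\big]\le43\kappa^2L^2r^2 .$$

Lemma A.2 gives $\mathbb Ec_{k+1}^2\le308\cdot4^{-b}\kappa^2r^2\le\epsilon/(24\kappa L)$, closing the induction.

Now unroll (A.3), using $\sum_{j\ge0}\lambda^{-j/2}\le4/\theta$. This yields $\mathbb E\Phi_K\le\epsilon/7+\epsilon/4+\epsilon/4$, so (A.2) gives accuracy $\epsilon$.

Sampling takes $\sum_kB_k\le K+256\sigma^2/(\mu n\epsilon)$ rounds, and gossip takes $2KbR$. Alternatively, replace $\mathsf A^b$ by exact averaging on a breadth-first tree. Then $c_k=0$, and averaging takes at most $4KD$ rounds. ∎

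### A.2 The two-query method

Define $\delta_m=0$ for $m<0$, $\delta_0=2Lr$, and

$$\delta_m=\sqrt{2L\mathcal D_m}+\|\hat g_{m-1}\|+Lc_m\quad(m\ge1),\qquad\Sigma_{k,l}=\sum_{m=0}^{2^{l+3}-1}\delta_{k-m}.$$

**Lemma A.3 (Level error).** *Whatever rounds are used for the queries,*

$$\|\mathrm{Level}(j,k)-g_k\|\le\varepsilon_{k,j}:=\sum_{l\ge j}2^{-b_l}\Sigma_{k,l}.$$

*Proof.* A convex $L$-smooth function $h$ satisfies

$$\|\nabla h(x)-\nabla h(y)\|^2\le2L\big(h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big).$$

Averaging over the nodes and using Assumption 1 gives $\|\nabla F^t(x_m)-\nabla F^t(y_m)\|^2\le2L\mathcal D_m$ for every $t$. Moreover, $x_m-y_{m-1}=-\hat g_{m-1}/L$. Consequently, for every $t$ and $m\ge1$,

$$\|\nabla F^t(y_m)-\nabla F^t(y_{m-1})\|\le\delta_m-Lc_m,\qquad\|\nabla F^t(y_0)\|\le\delta_0.\tag{A.4}$$

Consider a call with anchor $a\ge0$. The matrix $U^\circ=\nabla F^t(y_k)-\nabla F^t(y_a)$ has row average $g_k-g_a$. By (4.1), $\|U-U^\circ\|\le2^{-b_j}L(c_k+c_a)$. Using (4.1) again and telescoping (A.4),

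$$\|\mathsf A^{b_j}U-(g_k-g_a)\|\le2^{-b_j}\big(\|U^\circ\|+Lc_k+Lc_a\big)\le2^{-b_j}\sum_{m=a}^k\delta_m .$$

For $a<0$, the same argument applies with the anchor terms omitted.

The remaining error is that of $S_{j+1,a}$ as an estimate of $g_a$. Repeat the argument along $k_j=k$, $k_{l+1}=a_l(k_l)$, until the index becomes negative. By (4.2), $k_{l+1}>k-2^{l+3}$. Thus level $l$ contributes at most $2^{-b_l}\Sigma_{k,l}$. ∎

**Lemma A.4 (Roulette lemma).** *In RG-ADGD, $\mathbb E_kG_k=g_k$ and*

$$\big(\mathbb E_k\|G_k-g_k\|^2\big)^{1/2}\le6\sum_{l\ge0}2^{l-b_l}\Sigma_{k,l}.$$

*Proof.* Condition on $J_0,\dots,J_{k-1}$. The levels run in increasing order, so the round in which level $j$ would query, if reached, is now fixed. Hence the value $G_{k,j}$ that it would return is fixed too. We can write

$$G_k=G_{k,0}+\sum_{j\ge1}4^j\mathbf 1\{J_k\ge j\}(G_{k,j}-G_{k,j-1}).$$

For fixed $k$, the bounds $\varepsilon_{k,j}$ decay at least as fast as $8^{-j}$. The series of expectations therefore converges absolutely and telescopes to $g_k$. Minkowski's inequality bounds the root-mean-square error by

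$$\varepsilon_{k,0}+\sum_{j\ge1}2^j(\varepsilon_{k,j}+\varepsilon_{k,j-1})=3\sum_{j\ge0}2^j\varepsilon_{k,j}\le6\sum_{l\ge0}2^{l-b_l}\Sigma_{k,l}.\qquad∎$$

**Proof of Theorem 5.4.** *Accuracy.* For a random scalar sequence $u$, define the norm $[u]=(\sum_{k=0}^{K-1}\lambda^k\mathbb Eu_k^2)^{1/2}$. Put

$$\mathcal V=\sum_{k=0}^{K-1}\lambda^k\mathbb E\|G_k-g_k\|^2,\qquad\mathcal S=\sum_{k=0}^{K-1}\lambda^k\mathbb Es_k,\qquad\mathcal C=\sum_{k=0}^{K}\lambda^k\mathbb Ec_k^2 .$$

These sums are finite, by Lemma A.4 and induction on $k$. Note that $\|G_k-g_k\|^2=\|e_k\|^2+\|\Pi G_k\|^2$.

Delaying $\delta$ by $m$ steps multiplies its norm by at most $\lambda^{m/2}\le2^{\theta m/2}$. Thus $[\Sigma_{\cdot,l}]\le2^{l+3}2^{2^{l+2}\theta}[\delta]$. Lemma A.4 and the choice of $b_l$ give

$$\sqrt{\mathcal V}\le6\sum_{l\ge0}2^{2l+3}2^{-10-3l}[\delta]=\frac{96}{1024}[\delta]\le\frac{[\delta]}{10}.\tag{A.5}$$

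Multiply Lemmas A.1 and A.2 by $\lambda^{k+1}$, take expectations and sum. Since the estimator is unbiased and $b=3$,

$$\lambda^K\mathbb E\Phi_K+\lambda\mathcal S\le Lr^2+\frac{\lambda\mathcal V}L,\qquad\mathcal C\le\frac13\Big(\mathcal C+\frac{\mathcal V}{L^2}\Big).\tag{A.6}$$

In particular, $\mathcal S\le Lr^2+\mathcal V/L$ and $\mathcal C\le\mathcal V/(2L^2)$. For $m\ge1$ we have $\delta_m^2\le12Ls_m+24Ls_{m-1}+3L^2c_m^2$. Therefore

$$[\delta]^2\le4L^2r^2+44L\mathcal S+3L^2\mathcal C\le48L^2r^2+46\mathcal V .$$

Together with (A.5), this implies $\mathcal V\le L^2r^2$. By (A.2) and (A.6), the expected error is at most $3Lr^2\lambda^{-K}<\epsilon/2$.

*One vector per message.* A level-$j$ call takes at most $3b_jR+1$ rounds. The expected cost of step 3 of Algorithm 3 is therefore

$$\sum_{j\ge0}4^{-j}(3b_jR+1)=O(R)$$

per iteration. The outer updates add $6R$. At most $K/2^j$ estimates are stored at level $j$, so all stored estimates together cost

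$$\sum_{1\le j\le\log_2K}\frac K{2^j}(3b_jR+1)=O\big(KR(1+\theta\log K)\big).$$

This gives budget (1) in expectation. The expected number of calls, and hence of gradients per node, is $O(K)$.

*Several vectors per message.* Compute the stored estimates in the background. Replace step 1 of Algorithm 3 by one query round followed by $17R$ gossip rounds, shared by all unfinished calls. Schedule the call producing $S_{j,a}$ as follows:

- Gossip its two points during iterations $a,\dots,a+2^{j-1}-1$.
- Query in iteration $a+2^{j-1}$.
- Gossip the difference during iterations $a+2^{j-1},\dots,a+2^j-1$.

There is enough time because $b_j\le10+3j+2^{j+1}\le17\cdot2^{j-1}$ for $j\ge1$. The result is ready by iteration $a+2^j$, when it may first be needed. Since $2^j\mid a$, the integer $a+2^{j-1}$ determines $(j,a)$, so no two calls query in the same round. At most one call per level is unfinished, so messages contain $O(\log K)$ vectors. Lemmas A.3 and A.4 apply unchanged, and each iteration takes $O(R)$ rounds in expectation.

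*Deterministic budgets.* In either implementation, the round count depends only on $J_0,\dots,J_{K-1}$. Draw these in advance, and redraw until the count is at most twice its mean. This conditions on an event of probability at least $1/2$. It therefore at most doubles the expected error and the expected gradient count. ∎

### A.3 The one-query lower bound

After rescaling variables and function values, we may assume $L=\kappa-1$ and $r=e^{\ell/4}$. Then $\mu=L/(L+1)$ and $\epsilon=Le^{-\ell/2}$. In this subsection, set

$$m=\sqrt{L/72}\ge2,\qquad N=\lfloor m\ell/8\rfloor,\qquad\alpha_k=(1-1/m)^{k/2},\qquad\eta^2=\frac1{18m^3}.$$

Note that $\sum_{k\le j<l}\alpha_j^2=m(\alpha_k^2-\alpha_l^2)$. For $C$ large enough, the hypothesis $\ell\ge C\ln(n\kappa)$ implies

$$m\ell\ge32,\qquad r\ge4L,\qquad r^2\ge1296\,n^3Lm^6(N+1).\tag{A.7}$$

Let $d=(N+1)p$, with $p$ chosen later, and split $x\in\mathbb R^d$ into blocks $x_{[0]},\dots,x_{[N]}$ of size $p$. Let $u_j$ be supported on block $j$, with independent uniform entries $\pm p^{-1/2}$. Put $w_k=\sum_{j<k}\alpha_ju_j$. For $0\le k\le N$, define

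$$h_k(x)=\frac12\|x-w_k\|^2+\frac12\|x_{[k]}\|^2+\sum_{j>k}\|x_{[j]}\|^2-3m\alpha_k\langle u_k,x\rangle+m\alpha_k^2,$$

$$\phi_k(x)=\min_z\Big\{\max_{j\le k}h_j(z)+\frac L2\|z-x\|^2\Big\},\qquad f=\phi_N .$$

Each $\phi_k$ is the Moreau envelope of a $1$-strongly convex function, so it is $L$-smooth and $\mu$-strongly convex. It depends only on $u_0,\dots,u_k$.

Call $x$ *$k$-blind* if $|\langle u_j,x\rangle|\le\eta\|x_{[j]}\|$ for all $j\ge k$. A $k$-blind point is also $k'$-blind for $k'\ge k$.

**Lemma A.5 (Hard function).**

1. *We have $f^\star\le0$ and $\|x^\star\|\le r$.*
2. *For all $x$ and $k$, $\|\nabla f(x)-\nabla\phi_k(x)\|^2\le9Lm^3$.*
3. *If $x$ is $k$-blind, then $\nabla f(x)=\nabla\phi_k(x)$.*
4. *If $x$ is $N$-blind, then $f(x)-f^\star\ge4\epsilon$.*

*Proof.* (1) For every $k$, $h_k(w_{N+1})\le(\frac12+1-3+1)m\alpha_k^2<0$. The functions $f$ and $\max_kh_k$ have the same minimizer and minimum. Thus $f^\star\le0$ and $0\ge h_0(x^\star)\ge\|x^\star\|^2-3m\|x^\star\|$. It follows that $\|x^\star\|\le3m\le r$.

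(2) For $l>k$, expanding the quadratics gives

$$h_l(z)-h_k(z)\le-\frac{\alpha_k^2}2+\sum_{j=k}^l\Big(3m\alpha_j|\langle u_j,z\rangle|-\frac12\|z_{[j]}\|^2\Big).\tag{A.8}$$

Indeed, the constant term is $-\frac12\sum_{k\le j<l}\alpha_j^2$. Each $\|z_{[j]}\|^2$ with $k\le j\le l$ has coefficient at most $-\frac12$. The coefficient of $\alpha_j\langle u_j,z\rangle$ is $3m-1$, $-1$ or $-3m$.

Since $|\langle u_j,z\rangle|\le\|z_{[j]}\|$, the right side of (A.8) is at most $\frac92m^3$. Hence $\psi=f-\phi_k$ takes values in $[0,\frac92m^3]$. Smoothness of $f$ and convexity of $\phi_k$ give

$$0\le\psi\big(x-\nabla\psi(x)/L\big)\le\psi(x)-\|\nabla\psi(x)\|^2/(2L),$$

which proves (2).

(3) Let $z$ attain the minimum defining $\phi_k(x)$. Then $L(x-z)=\sum_{j\le k}\pi_j\nabla h_j(z)$ for some probability vector $\pi$. Reading this equation by blocks,

$$(L+3)z_{[j]}=Lx_{[j]}\quad(j>k),\qquad(L+3-\pi_k)z_{[k]}=Lx_{[k]}+3m\pi_k\alpha_ku_k .$$

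Because $x$ is $k$-blind, $|\langle u_j,z\rangle|\le\eta\|z_{[j]}\|$ for $j>k$, and

$$|\langle u_k,z\rangle|\le\eta\|z_{[k]}\|+6m\alpha_k/L.\tag{A.9}$$

Substitution into (A.8) gives, for every $l>k$,

$$h_l(z)-h_k(z)\le\Big(-\frac12+\frac{18m^2}L+\frac92m^3\eta^2\Big)\alpha_k^2=0 .$$

So $z$ also attains the minimum defining $f(x)$, and both gradients equal $L(x-z)$.

(4) Apply (A.9) with $k=N$ to obtain

$$f(x)\ge h_N(z)\ge\|z_{[N]}\|^2-3m\eta\alpha_N\|z_{[N]}\|+\Big(m-\frac14\Big)\alpha_N^2\ge\alpha_N^2 .$$

Finally, $\alpha_N^2\ge e^{-2N/m}\ge e^{-\ell/4}\ge4\epsilon$ by (A.7). ∎

**Proof of Theorem 5.2.** *The instance.* Let $\varrho=\min_i\max_v\operatorname{dist}(i,v)$ be the radius of the graph, so $D/2\le\varrho\le n$. Put $T=(N-1)\varrho$. By (A.7), $T\ge cD\sqrt\kappa\,\ell$ for a constant $c>0$. We may assume that the algorithm runs for exactly $T$ rounds and queries in each. Divide these rounds into phases $1,\dots,N-1$ of length $\varrho$.

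For $t<T$, let $\Gamma^t\in\mathbb R^{n\times d}$ be independent standard Gaussian matrices. Let $\Xi^t=\nu\Pi\Gamma^t$ have rows $\xi_i^t$, where $\nu^2=r^2/(2d)$. Set $\Xi^t=0$ for $t\ge T$, and define

$$f_i^t(x)=f(x)+\langle\xi_i^t,x\rangle .$$

Assumptions 1 and 2 always hold. By Chebyshev's inequality, $\Pr(\|\Xi^t\|>r)\le2/(nd)$. Together with Lemma A.5(1), this shows that Assumption 3 holds with probability tending to one as $p\to\infty$.

*Two auxiliary runs.* Using the same randomness, define:

- $\mathsf Q_k$, in which $\phi_{k-1}$ replaces $f$ throughout;
- $\mathsf P_k$, in which $\phi_{k-1}$ replaces $f$ only before phase $k$.

Fix a node $i$ and a round $t$ in phase $k$. Let $\mathcal B$ be the event that its query is not $k$-blind. In $\mathsf Q_k$, this query is independent of $u_k,\dots,u_N$. Hoeffding's inequality gives

$$\Pr_{\mathsf Q_k}(\mathcal B)\le2(N+1)e^{-p\eta^2/2}.\tag{A.10}$$

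*Comparing the runs.* Condition on the seed, all the $u_j$, and all oracle answers before phase $k$. These data are identical in the two runs. The query is then a function of the answers indexed by

$$\{(v,s):\ s<t\text{ lies in phase }k,\ v\in I_s\},\qquad I_s=\{v:\operatorname{dist}(i,v)\le t-s\}.$$

By the triangle inequality, each query indexed by this set is determined by earlier answers in the same set.

Since $t-s<\varrho$, each $I_s$ omits at least one node. The principal submatrix $\Pi_{I_s}$ therefore has smallest eigenvalue $1-|I_s|/n\ge1/n$. Given the earlier answers in the set, the round-$s$ answers on $I_s$ are Gaussian in both runs, with common covariance

$$\Sigma=\nu^2\Pi_{I_s}\otimes I\succeq(\nu^2/n)I.$$

By Lemma A.5(2), their means differ by a vector $\Delta$ whose squared entries sum to at most $9nLm^3$.

For two such Gaussians, the likelihood ratio has second moment $\exp(\Delta^\top\Sigma^{-1}\Delta)$. Let $\Lambda$ be the likelihood ratio of $\mathsf P_k$ to $\mathsf Q_k$ for all answers in the set. Successive conditioning over at most $n$ rounds gives

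$$\mathbb E_{\mathsf Q_k}\Lambda^2\le\exp(9n^3Lm^3/\nu^2)\le e^{p\eta^2/4},$$

where the last step uses (A.7). Remove the conditioning and apply Cauchy–Schwarz with (A.10):

$$\Pr_{\mathsf P_k}(\mathcal B)\le\sqrt{2(N+1)}\,e^{-p\eta^2/8}.\tag{A.11}$$

*The actual run.* Call phase $k$ good if all its queries are $k$-blind. If all earlier phases of the actual run are good, Lemma A.5(3) shows that this run coincides with $\mathsf P_k$. A union bound over the first bad phase shows that some phase is bad with probability at most $nT$ times the right side of (A.11). This tends to zero as $p\to\infty$.

If every phase is good, the actual run coincides with $\mathsf Q_N$. The average output of $\mathsf Q_N$ is independent of $u_N$, so it is $N$-blind except with probability at most $2e^{-p\eta^2/2}$.

Choose $p$ large, depending only on the graph, $\kappa$ and $\ell$. By Lemma A.5(4), with probability at least $1/2$ the instance satisfies Assumptions 1–3 and $f(\bar x^{\rm out})-f^\star\ge4\epsilon$. By Fubini's theorem, some fixed instance satisfying these assumptions produces this error with probability at least $1/2$ over the seed. ∎

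### A.4 Particular networks

**Proof of Corollary 5.3.** The upper bound is Theorem 5.1.

For every sufficiently large even $n_0$, there is a cubic graph on $n_0$ vertices whose Laplacian has second-smallest eigenvalue at least $1/10$ [23]. Replace each of its edges by a path of length $h=\lfloor(400(1-\beta))^{-1/2}\rfloor$. The resulting graph has $n\le\frac32hn_0$ and $D\ge h\log_2(n_0/3)$.

Let $\psi$ be a function on its vertices, shifted to have mean zero on the original vertices. Let $\mathcal E$ be the sum of its squared edge differences, and $\mathcal E_e$ the contribution of the path replacing $e$. By Cauchy–Schwarz along each path, $\sum\psi^2\le10h\mathcal E$ on the original vertices. At an interior vertex of that path, $\psi^2\le2h\mathcal E_e+2\psi(v_e)^2$, where $v_e$ is an endpoint. Summing over all vertices,

$$\sum\psi^2\le2h^2\mathcal E+6h\cdot10h\mathcal E=62h^2\mathcal E .$$

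Thus the nonzero eigenvalues of the new Laplacian $\mathcal L$ lie in $[1/(62h^2),6]$. The matrix $W=I-\mathcal L/6$ therefore satisfies Assumption 4.

Choose $n_0$ with $\ell/(3C)\le\ln n_0\le\ell/(2C)$. For $C'$ large enough, $\ell\ge C\ln(n\kappa)$ and $D=\Omega(R\ell)$. Theorem 5.2 gives the lower bound. ∎

**Proof of Proposition 5.5.** Attach a path of $h=\lceil\sqrt\kappa\rceil$ extra nodes to the center of a star, with $n=\lceil20h\kappa\rceil$ nodes in total. Since $D=h+1$, Theorems 5.1 and 5.2 give the one-query claim.

With two queries, proceed in epochs. An epoch starting at $w$ first computes $\nabla f(w)$ exactly in $O(h)$ rounds. The center then runs the averaged recursion from $x_0=z_0=w$, using

$$\hat g_k=\nabla f(w)+\frac1n\sum_{i\in\text{star}}\big(\nabla f_i^t(y_k)-\nabla f_i^t(w)\big).$$

Each step takes $O(1)$ rounds. Only $h$ nodes are omitted, so $\|e_k\|\le\frac\mu{20}\|y_k-w\|$. By (A.1), $\|y_k-w\|^2\le\frac4\mu(\Phi_k+\Phi_0)$. Lemma A.1, whose proof does not depend on the starting point, gives

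$$\Phi_{k+1}\le(1-\theta/4)\Phi_k+\frac\theta{32}\Phi_0 .$$

After $k=\lceil9/\theta\rceil$ steps, $\Phi_k\le\Phi_0/4\le\frac12(f(w)-f^\star)$. Restart at $x_k$. Each epoch halves the error in $O(\sqrt\kappa)$ rounds, so $O(\ell)$ epochs and a final broadcast suffice. ∎
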